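# When is the replica-symmetric modularity exact? Sharp bounds for random networks with arbitrary degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica-symmetric solution of the $q$-state Potts model predicts that a random uncorrelated network has modularity $C\langle\sqrt k\rangle/\langle k\rangle$, with $C$ independent of the degree distribution. We determine the degree distributions for which this prediction is correct. We consider networks with independent edges and expected degrees between $1$ and $\sqrt{N\langle k\rangle}$, in the limit $\langle\sqrt k\rangle\to\infty$. The replica-symmetric coefficient, maximized over the permitted numbers of communities, is shown to be an upper bound for every degree distribution. It equals $1.04019$ when the number is unrestricted. The bound is attained if and only if $\langle k^{3/4}\rangle^2/(\langle k^{1/2}\rangle\langle k\rangle)\to0$. For a power law over a diverging range, this means $3/2\le\gamma\le2$. When all connection probabilities tend to zero, the Erdős–Rényi network has the smallest coefficient, which is strictly below the upper bound. The formula conjectured by Lee *et al.* therefore fails in this limit for every $q\ge4$.

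## I. Introduction

Communities are often identified by maximizing the modularity [1]. For a network with adjacency matrix $A_{ij}$, degrees $d_i$ and $L$ edges, a labeling $\sigma$ of the nodes has modularity

$$
Q(\sigma)=\frac1{2L}\sum_{i,j}\Big(A_{ij}-\frac{d_id_j}{2L}\Big)\delta(\sigma_i,\sigma_j).
$$

Fluctuations alone give a random network a positive maximum [2], so an observed value must be compared with a random reference.

Reichardt and Bornholdt [3] used the Potts-glass estimates of Ref. [4] to predict the reference $0.97\langle k\rangle^{-1/2}$, with five equal communities, for Erdős–Rényi (ER) networks. They later treated two communities with arbitrary degrees [5]. Lee, Hwang, Yeo, Kim and Kahng [6] derived the replica-symmetric (RS) solution for $q$ communities. They found a modularity proportional to $\langle\sqrt k\rangle/\langle k\rangle$, with a coefficient depending only on $q$, and conjectured that this coefficient is $2\sqrt{(2-1/(q-1))/2\pi}$.

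The order $\langle k\rangle^{-1/2}$ was proved for ER networks in Ref. [7]. At large degree, the coefficient is known to lie between $0.7632$ and $2.43$ [8,9]. Ref. [10] gives a lower bound of order $\langle\sqrt k\rangle/\langle k\rangle$ for graphs of small maximum degree, and a matching order for random networks whose smallest degree is comparable to the mean. Cuts of inhomogeneous random graphs were related to Potts glasses in Ref. [11].

An RS ground-state energy is normally only an approximation. Here we ask whether the degree distribution can make it exact, and how far the true coefficient can vary.

As in Ref. [6], nodes $i\ne j$ are joined independently with probability $f_{ij}=k_ik_j/(N\langle k\rangle)$, where brackets denote averages over the $N$ nodes. We assume throughout that, as $N\to\infty$,

$$
1\le k_i\le\sqrt{N\langle k\rangle},\qquad \langle\sqrt k\rangle\to\infty. \tag{1}
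$$

Let $Q_q^*$ be the maximum modularity with at most $q$ communities, where $q=\infty$ is allowed. Define

$$
C_q=\frac{\langle k\rangle}{\langle\sqrt k\rangle}\,Q_q^*,\qquad
\rho=\frac{\langle k^{3/4}\rangle}{\sqrt{\langle k^{1/2}\rangle\langle k\rangle}}\in(0,1].
$$

Let $\mu_q$ be the expected maximum of $q$ independent standard Gaussians, and put $\kappa_q=\mu_q/\sqrt q$. The RS integral of Ref. [6] corresponds to the coefficient $2\kappa_q$. With $q_*=\min(q,5)$, we set

$$
C_q^{\rm RS}=2\kappa_{q_*}=0.79788,\ \ 0.97721,\ \ 1.02938,\ \ 1.04019
$$

for $q=2$, $3$, $4$ and $q\ge5$, respectively. The symbols $o_P$ and $O_P$ denote orders in probability.

**Theorem 1.** *Assume Eq. (1) and fix $q\in\{2,3,\dots,\infty\}$.*

*(i) $C_q\le C_q^{\rm RS}+o_P(1)$.*

*(ii) $C_q\to C_q^{\rm RS}$ in probability if and only if $\rho\to0$. If $\rho\ge\rho_0>0$, then $C_q\le C_q^{\rm RS}-\zeta+o_P(1)$ for some $\zeta=\zeta(\rho_0)>0$.*

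*(iii) If $\rho\to0$ and $q\ge5$, each of the five largest communities of an optimal partition carries a fraction $1/5+o_P(1)$ of the total degree.*

*(iv) There is a constant $C_q^{\rm ER}<C_q^{\rm RS}$ such that $C_q\ge C_q^{\rm ER}-o_P(1)$ whenever $\max f_{ij}\to0$. In this case $C_q\to C_q^{\rm ER}$ in probability if all $k_i$ are equal.*

The conjectured coefficient is $1.03006$ for $q=4$ and exceeds $1.055$ for $q\ge5$, so part (i) excludes it. For ER networks of diverging degree, part (i) lowers the upper bound from $2.43$ to $1.0402$.

Section II proves Theorem 1 from an inequality for a single Potts spin. Section III proves that inequality for each $q$. Section IV applies the theorem to scale-free networks. Three technical lemmas are proved in the appendices.

## II. Analytic bounds for the $q$-state Potts model

### A. Hamiltonian

Write $K=\sum_ik_i$ and $R=\sum_i\sqrt{k_i}$. Equation (1) and $R^2\le NK$ imply

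$$
N=o(R),\qquad R=o(K),\qquad k_{\max}\le K^{1/2},\qquad K^{3/4}\le R.
$$

Merging communities at random into $q$ groups multiplies the modularity by $1-1/q$ on average, as observed by Dinh and Thai (see Ref. [12], Theorem 2.2). Hence

$$
(1-1/q)\,C_\infty\le C_q\le C_\infty. \tag{2}
$$

We take $q$ finite unless stated otherwise.

For a probability vector $p\in\mathbb R^q$, define the spins $S_i=e_{\sigma_i}-p$, where $e_a$ are the coordinate vectors. Expanding the scalar products gives, for any $p$,

$$
Q(\sigma)=\frac1L\sum_{i<j}A_{ij}S_i\cdot S_j-\Big|\frac1{2L}\sum_id_iS_i\Big|^2. \tag{3}
$$

We have $2L=K(1+o_P(1))$ and $\sum_i|d_i-k_i|=O_P(R)$. Consider pairs $(\sigma,p)$ with $|\sum_ik_iS_i|=O(\sqrt K)$. For these, $\sum_{i<j}f_{ij}S_i\cdot S_j=O(\sqrt K)$, and the last term of Eq. (3) is $O_P(R^2/K^2)$. Thus, uniformly over such pairs,

$$
\frac KRQ(\sigma)=(2+o_P(1))\frac HR+o_P(1),\qquad H=\sum_{i<j}(A_{ij}-f_{ij})S_i\cdot S_j. \tag{4}
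$$

The Potts Hamiltonian is $-H$. The Gaussian counterpart of $H$ is

$$
U=\frac1{\sqrt{2K}}\sum_{i,j}\sqrt{k_ik_j}\,g_{ij}\,S_i\cdot S_j,
$$

where the $g_{ij}$ are independent standard Gaussians.

**Lemma 2** (Appendix A). *Let $\Omega$ be a deterministic set of pairs $(\sigma,p)$ containing at most $(K+2)^q$ different vectors $p$. For any deterministic $\psi(p)$,*

$$
\max_\Omega(H-\psi)\le\mathbb E\max_\Omega(U-\psi)+o_P(R).
$$

*If $\max f_{ij}\to0$, then also $\max_\Omega H\ge(1-o(1))\,\mathbb E\max_\Omega U-o_P(R)$.*

Put $p(\sigma)=K^{-1}\sum_ik_ie_{\sigma_i}$. Let $p$ range over vectors whose entries are multiples of $1/\lceil K\rceil$. The sets $\Omega_p=\{\sigma:\|p(\sigma)-p\|_\infty\le1/K\}$ cover all labelings.

By Gaussian concentration, exchanging the maximum over $p$ with the expectation costs $O(\sqrt{K\log K})=o(R)$. For upper bounds, it therefore suffices to estimate $\mathbb E\max_{\Omega_p}U$ uniformly in $p$.

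### B. Free energy

We use Guerra's interpolation [13] with one step of replica symmetry breaking. Let

$$
\Sigma=\operatorname{diag}(p)-pp^{\mathsf T},\qquad
T(\sigma,\sigma')=\frac1K\sum_ik_iS_i(\sigma)S_i(\sigma')^{\mathsf T}.
$$

On $\Omega_p$ we have $T(\sigma,\sigma)=\Sigma+O(1/K)$. In the Frobenius norm, $U$ has covariance $K\|T\|^2/2$.

Let $V=\sum_i\sqrt{k_i}\,G^{(i)}\cdot S_i$, with independent $G^{(i)}\sim\mathcal N(0,\Sigma)$, and let $V'$ be an independent copy. For $0<t\le1$ and $0\le\eta\le1$, define $\varphi(s)=t^{-1}\mathbb E\log\mathbb E'\mathcal Z_s^t$. Here $\mathbb E'$ averages over $V'$, and

$$
\mathcal Z_s=\sum_{\sigma\in\Omega_p}\exp\Big[\sqrt s\,U+\sqrt{1-s}\,\big(\sqrt{1-\eta}\,V+\sqrt\eta\,V'\big)\Big].
$$

The covariance of $U$ minus $1-\eta$ times that of $V$ is

$$
\Xi^\eta=\frac K2\Big(\|T-(1-\eta)\Sigma\|^2-(1-\eta)^2\|\Sigma\|^2\Big).
$$

Gaussian integration by parts gives

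$$
2\varphi'(s)=\mathbb E\big[\Xi^0_{11}-(1-t)\,\Xi^0_{12}-t\,\Xi^\eta_{13}\big].
$$

The subscripts label Gibbs replicas. Replicas 1 and 2 share one $V'$, drawn with weight $\mathcal Z_s^t$, and replica 3 uses a conditionally independent draw. Dropping the squares involving $T$ in the last two terms yields

$$
2\varphi'(s)\le-\tfrac12tK(2\eta-\eta^2)\|\Sigma\|^2+O(1).
$$

At $s=1$, $\varphi$ bounds $\mathbb E\max U$ from above. At $s=0$, we bound the sum by $q^N$ times the unrestricted maximum. The result is

$$
\mathbb E\max_{\Omega_p}U\le\frac1t\sum_i\mathbb E\log\mathbb E'e^{t\sqrt{k_i}M}-\frac{tK}4(2\eta-\eta^2)\|\Sigma\|^2+o(R), \tag{5}
$$

where $M=\max_a(\sqrt{1-\eta}\,G+\sqrt\eta\,G')\cdot(e_a-p)$ and $G,G'$ are independent $\mathcal N(0,\Sigma)$ vectors.

### C. Replica-symmetric energy

The mean of $M$ is $\Psi(p)=\mathbb E\max_aG_a$. Setting $\eta=0$ in Eq. (5) gives the bound $\Psi(p)R+o(R)$.

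The function $\Psi$ is continuous uniformly in the dimension. To see this, write $G_a=W(I_a)-p_aW([0,1])$, where $W$ is white noise and the sets $I_a$ partition $[0,1]$ with $|I_a|=p_a$. For another vector $\tilde p$, choose sets with maximal overlap. Then

$$
\mathbb E\max_a|G_a-\tilde G_a|^2\le\|p-\tilde p\|_1. \tag{6}
$$

Lemma 2 with $\psi=R\Psi$ now shows that, simultaneously for all $\sigma$,

$$
\frac KRQ(\sigma)\le2\Psi(p(\sigma))+o_P(1). \tag{7}
$$

Let $u_q$ be the uniform vector on $q$ states, so that $\Psi(u_q)=\kappa_q$. We identify vectors that differ by permutations or by zero entries.

**Proposition 3** (Sec. III). *Among probability vectors with at most $q$ entries, $u_{q_*}$ is the unique maximizer of $\Psi$. Moreover, $\Psi(p)\to\kappa_5$ implies $\|p-u_5\|_1\to0$, even if the number of entries is unbounded.*

Equations (2) and (7) and Proposition 3 prove Theorem 1(i).

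### D. Energy for $\rho\ge\rho_0$

Define the degree scale $k_*=(K/R)^2$, and put $\Theta=(2/\rho_0)^4$. Let $\omega$ be the fraction of $K$ carried by nodes with $k_i\le\Theta k_*$. Splitting $\sum_ik_i^{3/4}$ at this degree gives $\rho\le\sqrt\omega+\Theta^{-1/4}$. Hence $\omega\ge\omega_0:=\rho_0^2/4$.

Put $\nu=\max_a(e_a-p)^{\mathsf T}\Sigma(e_a-p)\le2$ and $\mathcal V=\mathbb E\operatorname{Var}'M$. Gaussian concentration gives $\mathcal V\le\eta\nu$ and

$$
\log\mathbb E'e^{xM}-x\,\mathbb E'M\le
\begin{cases}
x^2\eta\nu/2,&x\ge0,\\
x^2\operatorname{Var}'(M)/2+bx^3,&0\le x\le1,
\end{cases}
$$

where $b$ is an absolute constant.

Take $t=\tau R/K$ with $\tau\sqrt\Theta\le1$. Use the second bound when $k_i\le\Theta k_*$ and the first otherwise. Equation (5) becomes

$$
\frac1R\mathbb E\max_{\Omega_p}U\le\Psi(p)+\frac\tau2\Big[\eta(\nu-\|\Sigma\|^2)+\frac{\eta^2}2\|\Sigma\|^2-\omega_0(\eta\nu-\mathcal V)+2b\tau\sqrt\Theta\Big]+o(1). \tag{8}
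$$

At $p=u_{q_*}$ we have $\nu=\|\Sigma\|^2=(q_*-1)/q_*^2$, so the first term in the bracket vanishes. Let $I$ and $I_s$ be the maximizing indices of two copies of $G$ with correlation $s$. Gaussian interpolation gives $\mathcal V=\int_{1-\eta}^1\mathbb E\,\Sigma_{I,I_s}\,ds$. Therefore

$$
\eta\nu-\mathcal V=\frac1{q_*}\int_{1-\eta}^1\mathbb P(I\ne I_s)\,ds\ge b'\eta^{3/2}
$$

for small $\eta$ and a constant $b'>0$. Indeed, the two leading coordinates lie within $\sqrt{1-s}$ of each other with probability of order $\sqrt{1-s}$. The perturbation then reverses their order with probability bounded away from zero.

Since $\eta^{3/2}\gg\eta^2$, choosing first $\eta$ and then $\tau$ small makes the bracket negative. By the coupling in Eq. (6), it stays negative on an $\ell^1$ neighborhood of $u_{q_*}$ whose size is independent of $q$. Outside this neighborhood, Eq. (7) and Proposition 3 supply a gap that is also independent of $q$. With Eq. (2), this proves the strict inequality in Theorem 1(ii). Passing to subsequences shows that $\rho\to0$ is necessary for equality.

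### E. Energy for $\rho\to0$

Call a node a *hub* if $k_i>k_*$, and a *leaf* otherwise. Comparing $k_i$ and $\sqrt{k_i}$ with $k_i^{3/4}$ gives

$$
\sum_{\rm leaves}k_i\le\rho K,\qquad\sum_{\rm hubs}\sqrt{k_i}\le\rho R.
$$

It follows that $(1-\rho)\sqrt{k_*}\le\rho\sqrt{k_{\max}}$. Thus $f_{ij}\to0$ uniformly when $i$ is a leaf.

Order the hubs by degree and divide them into consecutive groups of $q$. Lower the $k_j$ in each group to the group minimum, and set those of the leftover hubs to zero. The total decrease is $O(k_{\max})$, by telescoping. This change is realized by deleting $O_P(\sqrt K)$ edges, which changes every $Q(\sigma)$ by $o_P(R/K)$.

Give the hubs of each group all $q$ labels. Each leaf then takes the label most frequent among its hub neighbors, with ties broken at random. A similar greedy step is used in Ref. [7]. We evaluate Eq. (3) with $p=u_q$.

For a leaf $i$, the $q$ neighbor counts $n_{ia}$ are independent and identically distributed, with variance $(1-o(1))k_i/q$. The leaf contributes $\max_an_{ia}-q^{-1}\sum_an_{ia}$ through its edges to hubs. By the $L^1$ Berry–Esseen theorem, the mean contribution is

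$$
(1-o(1))\,\kappa_q\sqrt{k_i}+O(1).
$$

These means sum to $(\kappa_q-o(1))R$.

The leaf labels are independent, uniform, and independent of the leaf–leaf edges. Hence the leaf–leaf terms are centered and uncorrelated. The hub–hub terms have total mean $O(k_{\max})$, since the labels are balanced. Each of the three contributions has variance $O(K)$.

Finally, $|\sum_{\rm leaves}k_iS_i|=O_P(K^{3/4})$, so $|\sum_id_iS_i|=O_P(R)$. Equation (3) gives $C_q\ge2\kappa_q-o_P(1)$. Using $q_*$ labels completes the proof of Theorem 1(ii).

For finite $q$, part (iii) follows from Eq. (7) and Proposition 3. The fractions defined by $k_i$ and by $d_i$ differ by $o_P(1)$.

For $q=\infty$, merge an optimal partition with fractions $p$ at random into a large fixed number $q'$ of groups, with fractions $p'$. Averaging over the merging gives

$$
\mathbb E\Psi(p')\ge(1-1/q')\kappa_5-o_P(1),\qquad\mathbb E\big(|p'|^2-|p|^2\big)\le1/q'.
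$$

By Markov's inequality and Proposition 3, some merging has $p'$ close to $u_5$ and $|p'|^2-|p|^2$ small. Each of its five large groups then consists almost entirely of one original community. This proves part (iii).

### F. The minimum coefficient

Consider $n$ nodes with $k_i=1$, and let $e_n(p)=n^{-1}\mathbb E\max_{p(\sigma)=p}U$. Define

$$
C_q^{\rm ER}=2\limsup_{n\to\infty}\max_pe_n(p).
$$

If all $k_i$ equal $k$, then $U$ is multiplied by $\sqrt k$. Section II A, with the exact fractions $p(\sigma)$ as the grid, gives $C_q\le C_q^{\rm ER}+o_P(1)$.

For general degrees, we use the convexity argument of Guerra and Toninelli [14], whose multi-species form appears in Ref. [15]. Fix $n$ and $p$. Divide all nodes into consecutive blocks $B$ of $n$ nodes, and lower their degrees to the block minima $k_B$ as above. Keep only labelings in which every block has label proportions $p$. Equation (4) applies to these labelings.

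Lowering the degrees in $U$, with $K$ fixed, can only decrease its expected maximum, by Jensen's inequality. Let $T_B$ be the overlap within block $B$, and let $K'=\sum_Bnk_B=K-O(k_{\max})$. The resulting covariance satisfies

$$
\frac1{2K}\Big\|\sum_Bnk_BT_B\Big\|^2\le\frac{K'}{2K}\sum_Bnk_B\|T_B\|^2.
$$

Equality holds for identical labelings, where every $T_B$ equals $\Sigma$. The right side is the covariance of a sum of independent block energies. Slepian's inequality therefore gives

$$
\mathbb E\max U\ge\sqrt{K'/K}\,\sum_Bn\sqrt{k_B}\,e_n(p)=(e_n(p)-o(1))R.
$$

Lemma 2 now yields $C_q\ge C_q^{\rm ER}-o_P(1)$ when $\max f_{ij}\to0$. By Eq. (2), we may take $C_\infty^{\rm ER}=\sup_qC_q^{\rm ER}$. Equal degrees have $\rho=1$, so $C_q^{\rm ER}<C_q^{\rm RS}$ by part (ii). This proves Theorem 1(iv).

## III. Ground state energy for each $q$

We now prove Proposition 3. Since $\sum_aG_a=0$, zero entries of $p$ do not affect $\Psi$. In this section, $q$ denotes the number of positive entries.

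### A. Stationarity and the smallest community

Let $I$ be the maximizing index of $G$. Define

$$
D_{ab}=\operatorname{Var}(G_a-G_b)=p_a+p_b-(p_a-p_b)^2,
$$

$$
B_{ab}=\mathbb E\big[\delta(G_a-G_b)\,\mathbf 1\{G_a=\max_cG_c\}\big],
$$

where $\delta$ is the Dirac function. For a centered variable $X$ jointly Gaussian with $G$, integration by parts gives

$$
\mathbb E[X\mathbf 1_{I=a}]=\sum_{b\ne a}B_{ab}\operatorname{Cov}(X,G_a-G_b). \tag{9}
$$

It also gives $\Psi=\sum_{a<b}B_{ab}D_{ab}$ and $d\Psi=\frac12\sum_{a<b}B_{ab}\,dD_{ab}$. Along the simplex, therefore,

$$
d\Psi=\frac12\sum_a\Lambda_a\,dp_a,\qquad\Lambda_a=\sum_{b\ne a}B_{ab}(1-2p_a+2p_b).
$$

Summing and using $D_{ab}\le1$, we obtain

$$
\sum_a\Lambda_a=2\sum_{a<b}B_{ab}\ge2\Psi,\qquad\sum_ap_a\Lambda_a\le\Psi. \tag{10}
$$

At a maximizer, all $\Lambda_a$ thus have a common value $\Lambda\le\Psi$.

Label the states $0,\dots,n$, where $n=q-1$ and $p_0=\epsilon$ is the smallest entry. Put $\delta_b=p_b-\epsilon$ and $\Delta=\sum_b\delta_b=1-q\epsilon$. Let $Z_0,\dots,Z_n$ be independent standard Gaussians. Let $y$ be an independent centered Gaussian vector with covariance $(\operatorname{diag}\delta-\delta\delta^{\mathsf T})/\epsilon$, so that $y_0=0$. Comparing variances of differences, we may write

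$$
G_b=\sqrt\epsilon\,x_b,\qquad x_b=Z_b+y_b-\frac1q\sum_c(Z_c+y_c).
$$

Let $\mathcal C=\{I=0\}$ and $P=\mathbb P(\mathcal C)$, and let $J$ maximize $x_b$ over $b\ge1$. Define

$$
a_b=\frac{\sqrt\epsilon B_{0b}}P,\qquad h=\sum_{b\ge1}a_b,\qquad w=\sum_{b\ge1}\delta_ba_b,\qquad g=\mathbb E[x_0-x_J\mid\mathcal C].
$$

Since $\operatorname{Cov}(\sum_cy_c,y_b)=q\delta_b$, Eq. (9) gives

$$
\mathbb E[Z_0|\mathcal C]=h,\qquad\mathbb E\Big[\sum_cy_c\Big|\mathcal C\Big]=-qw,\qquad\mathbb E[x_0|\mathcal C]=h+w. \tag{11}
$$

Also, $\sqrt\epsilon\Lambda_0=P(h+2w)$. Consequently,

$$
\Psi=\mathbb E\max_{b\ge1}G_b+\epsilon\Lambda_0\frac g{h+2w}. \tag{12}
$$

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. The function

$$
F(x,y)=\int_0^\infty e^{-xz-yz^2/2}\,dz=\frac{\Phi(-x/\sqrt y)}{\sqrt y\,\phi(x/\sqrt y)}
$$

is jointly convex and decreasing.

**Lemma 4** (Appendix B). *For $q\ge4$, take $m,c,c',\chi$ from Table I and put $v=\max(w,\chi\Delta)$. Then*

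$$
h+tw\ge m+(t-0.71)v\quad(1\le t\le2.25),\qquad g\le F(m-0.71v,\;c-c'\Delta).
$$

*If $v\ge1$, then $h\ge w\ge1$ and $g\le1$.*

**Table I.** Constants in Lemma 4. The last column gives upper bounds on $F(m-0.71v,\,c-c')$, with $v$ in parentheses.

| $q$ | $m$ | $c$ | $c'$ | $\chi$ | $F$ |
|---|---|---|---|---|---|
| 4 | 1.029 | 0.508 | 0.115 | 0 | 0.775 (0), 1.40 (1) |
| 5 | 1.162 | 0.552 | 0.096 | 0.21 | 0.696 (0), 0.743 (0.147), 1.17 (1) |
| 6 | 1.267 | 0.584 | 0.082 | 0.195 | 0.646 (0), 0.717 (0.25), 1.05 (1) |
| $\ge7$ | 1.352 | 0.608 | 0.072 | 0 | 0.611 (0), 0.96 (1) |

By convexity, a linear upper bound on $F$ only needs to be checked at the endpoints. Comparing the table with $h+2w\ge m+1.29v$ gives

$$
\frac g{h+2w}\le
\begin{cases}
0.76,&q=4,\\
0.60,&q=5,\\
0.55,&q=5,\ \Delta\ge0.7,\\
0.46,&q\ge7.
\end{cases}\tag{13}
$$

To treat nearly equal communities, put $\xi_a=qp_a$ and

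$$
\mathcal L=\frac1q\sum_a(\xi_a-1-\log\xi_a),\qquad X=\frac1q\sum_a\frac{(\xi_a-1)^2}{\xi_a}.
$$

**Lemma 5** (Appendix C). *Let $q\in\{4,5\}$ and let all $\Lambda_a$ equal $\Lambda$. Suppose that $\pi_b:=(1+2\delta_b)/(n+2\Delta)\le2/q$ for all $b\ge1$. Then*

$$
\log\Big(1+\frac{2\Delta}n\Big)+\frac q2\mathcal L-\frac{q-2}2\log(1+X)\le\log\frac\Lambda{\kappa_q}\le\frac{\mathcal L}2. \tag{14}
$$

The ratio of the summands in $\mathcal L$ and $X$ is

$$
\vartheta(\xi)=\int_0^1\frac{z\xi\,dz}{1-z+z\xi},
$$

which is increasing and concave. Given $\Delta$, convexity shows that $X$ is largest when one state has all the excess mass. Hence

$$
\mathcal L\ge\vartheta(1-\Delta)X,\qquad X\le\frac{n\Delta^2}{(1-\Delta)(1+n\Delta)}. \tag{15}
$$

### B. $q=2$ and $q=3$

For two states, $\Psi=\sqrt{D_{01}/2\pi}$. For any three centered jointly Gaussian variables, the expected maximum is $\sum_{a<b}\sqrt{D_{ab}}/(2\sqrt{2\pi})$. The formula for $D_{ab}$ and the Cauchy–Schwarz inequality show that $u_q$ is the unique maximizer in both cases.

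Since $\kappa_2<\kappa_3<\kappa_4<\kappa_5$, a maximizer over at most five states uses all the available states once the smaller cases are settled.

### C. $q=4$

At a maximizer, $\Psi\ge\kappa_4>1.0533\,\kappa_3$. The three-variable formula and Eqs. (12) and (13) give

$$
\Psi\,(1-0.76\epsilon)\le\kappa_3\sqrt{1-\epsilon}.
$$

Therefore $\epsilon>0.17$ and $\Delta<1/3$, and Lemma 5 applies. In this range, Eq. (15) gives $\mathcal L\ge X/3$ and $X\le\Delta$. Equation (14) then implies

$$
\log(1+2\Delta/3)\le X-\tfrac32\mathcal L\le\Delta/2.
$$

This is possible only if $\Delta=0$, so $p=u_4$.

### D. $q=5$

Heilman, Jagannath and Naor proved that any four centered jointly Gaussian variables satisfy

$$
\mathbb E\max_bY_b\le\frac3{2\sqrt{2\pi}}\Big(\sum_b\mathbb EY_b^2\Big)^{1/2}
$$

(Ref. [16], Theorem 1.2). Apply this to $G_1,\dots,G_4$ minus their average. With $W=\sum_{b\ge1}(\delta_b-\Delta/4)^2$, we obtain

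$$
\Psi\Big(1-\frac{\epsilon g}{h+2w}\Big)\le0.51825\sqrt{1-\epsilon-4W/3}. \tag{16}
$$

At a maximizer, $\Psi\ge\kappa_5>0.52009$ and $\epsilon\le1/5$. Equations (13) and (16) have three consequences.

* We have $\Delta<0.7$. Otherwise $\epsilon\le0.06$, whereas the bound $0.55$ in Eq. (13) forces $\epsilon>0.068$.
* We have $(1-0.6\epsilon)^2\le1-\epsilon-4W/3$, so $W\le0.03$. Thus $\pi_b<0.34$, and Lemma 5 applies.
* We have $\Lambda\le\Psi\le0.51825\sqrt{1-\epsilon}/(1-0.6\epsilon)\le0.5268$. Hence $\log(\Lambda/\kappa_5)<0.013$.

If $0<\Delta\le1/4$, Eq. (15) gives $\mathcal L\ge0.45X$ and $X\le2\Delta/3$. Equation (14) would imply $\log(1+\Delta/2)\le0.6X\le0.4\Delta$, which is false.

If $1/4\le\Delta\le0.7$, put $z=5\vartheta(1-\Delta)/3<1$. Using $\log(1+X)\le z(1+X)-1-\log z$ in Eq. (14), we find

$$
\log\frac\Lambda{\kappa_5}\ge\log\Big(1+\frac\Delta2\Big)+\frac32(1-z+\log z).
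$$

The right side is concave in $\Delta$. Its values at the endpoints exceed $0.06$ and $0.03$, which contradicts the third consequence. Hence $\Delta=0$ and $p=u_5$.

### E. General $q$

Let $q\ge6$, and suppose that $\Lambda_0\le\Lambda_a$ for all $a$. Remove state $0$ and share its mass equally, setting $p'_b=p_b+\epsilon/n$. We show that this increases $\Psi$.

The differences $p_b-p_c$ are unchanged. With $s=\sqrt{q/n}$, it follows that

$$
\Psi(p')=\sqrt\epsilon\,\mathbb E\max_{b\ge1}(sZ_b+y_b).
$$

Choosing $b=J$ gives

$$
\frac{\Psi(p')-\Psi(p)}{\sqrt\epsilon}\ge(s-1)\mathbb EZ_J-Pg=(s-1)(\mathbb EZ_I-PY), \tag{17}
$$

where $Y=\mathbb E[Z_0-Z_J|\mathcal C]+g/(s-1)$. By Eqs. (9) and (10),

$$
\mathbb EZ_I=\sqrt\epsilon\sum_a\Lambda_a\ge\max\{qP(h+2w),\ 2\sqrt\epsilon\,\Psi\}. \tag{18}
$$

Comparing covariances shows that $\mathbb E[Z_b-Z_0|x]=(\epsilon/p_b)x_b-x_0$. Since the $x_b$ sum to zero, on $\mathcal C$ we have $x_J\ge-(x_0-x_J)/q$. For $0\le\lambda\le\min_b\epsilon/p_b$, it follows that

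$$
\frac\epsilon{p_J}x_J\ge\lambda x_J-(1-\lambda)\frac{x_0-x_J}q.
$$

Using Eq. (11) and $1/(s-1)=n+\sqrt{nq}$, we obtain

$$
Y\le h+w+\Big(n+\sqrt{nq}+\frac1q\Big)g-\lambda\Big(h+w-\frac nqg\Big). \tag{19}
$$

We claim that $Y\le0.999\,q(h+2w)$. For $q\ge7$, take $\lambda=0$. The coefficient of $g$ is at most $2.11n$, so Eq. (13) proves the claim.

For $q=6$, it suffices to show that

$$
4.994h+10.988w-10.644g+\lambda\big(h+w-\tfrac56g\big)\ge0. \tag{20}
$$

By Lemma 4, the first two terms sum to at least $6.3273+7.442v$. If $v\ge1/4$, Eq. (20) follows with $\lambda=0$ from Lemma 4, Table I and convexity.

If $v\le1/4$, we also use $F(1.267,0.584)<0.631$ and $F(1.0895,0.584)<0.698$. Checking the four corners of the rectangle $0\le v\le1/4$, $0\le\Delta\le1$ gives

$$
g\le0.632+0.28v+0.015\Delta.
$$

Thus $h+w-\frac56g\ge0.72$. Since $v\ge0.195\Delta$, the left side of Eq. (20) is at least $-0.4+0.71(\Delta+\lambda)$. We may take $\lambda=\epsilon/(\epsilon+\Delta)=(1-\Delta)/(1+5\Delta)$. Then

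$$
\Delta+\lambda\ge\frac{2\sqrt6-2}5>0.579,
$$

which proves Eq. (20) and the claim.

Equations (17) and (18) now give

$$
\Psi(p')-\Psi(p)\ge\frac{0.002\,\epsilon\,\Psi(p)}{2.1\,n}. \tag{21}
$$

Let $\operatorname{tail}(p)$ be the mass outside the five largest entries. Maximize $\Psi+10^{-5}\operatorname{tail}$ over vectors of any fixed length at least five. At a maximizer, $\Psi>1/2$. Moving a little mass from a larger entry to $p_0$ does not decrease the tail, so $\Lambda_0\le\Lambda_a$ whenever $p_a>p_0$. For $p_a=p_0$, equality holds by symmetry.

If the maximizer had six or more positive entries, passing to $p'$ would reduce its tail by at most $5\epsilon/n$. By Eq. (21), the objective would increase, a contradiction. Sections III B–D therefore imply that every probability vector satisfies

$$
\Psi(p)+10^{-5}\operatorname{tail}(p)\le\kappa_5.
$$

If $\Psi(p)\to\kappa_5$, the tail must vanish. Equation (6), compactness, and uniqueness among five states then give $p\to u_5$. This completes the proof of Proposition 3.

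## IV. Scale-free networks

Suppose that Eq. (1) holds and that the degrees lie in $[k_{\min},k_{\max}]$, with $x=k_{\max}/k_{\min}\to\infty$. Fix $\gamma>1$. Assume that the fraction of nodes with degree in $[k,2k]$ is of order $(k/k_{\min})^{1-\gamma}$, uniformly for $k_{\min}\le k\le k_{\max}/2$. Then

$$
\langle k^\alpha\rangle\asymp k_{\min}^\alpha\int_1^xz^{\alpha-\gamma}\,dz,
$$

and hence

$$
\rho^2\asymp
\begin{cases}
1,&\gamma<3/2\ \text{ or }\ \gamma>2,\\
1/\log x,&\gamma=3/2\ \text{ or }\ \gamma=2,\\
x^{3/2-\gamma},&3/2<\gamma<7/4,\\
x^{-1/4}\log^2x,&\gamma=7/4,\\
x^{\gamma-2},&7/4<\gamma<2.
\end{cases}
$$

By Theorem 1, the RS value is exact precisely for $3/2\le\gamma\le2$. In this window,

$$
Q_\infty^*=(1.04019\ldots+o_P(1))\frac{\langle\sqrt k\rangle}{\langle k\rangle}.
$$

The two endpoints have different origins. For $\gamma>2$, the low-degree nodes dominate both $\langle\sqrt k\rangle$ and $\langle k\rangle$. For $\gamma<3/2$, the hubs dominate both. Between these values, the nodes that carry the energy are connected almost entirely to nodes that carry a negligible part of it, so they can be optimized independently.

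## V. Conclusion

For uncorrelated networks satisfying Eq. (1), the coefficient of $\langle\sqrt k\rangle/\langle k\rangle$ depends on the degree distribution. Its largest possible limit is the RS value, which is reached exactly when $\rho\to0$. Among networks with vanishing connection probabilities, equal degrees give the smallest limit.

In particular, $1.04019\langle\sqrt k\rangle/\langle k\rangle$ is an asymptotic ceiling on the modularity produced by fluctuations in this ensemble, and no smaller constant works for all degree distributions. We have not evaluated $C_q^{\rm ER}$, estimated finite-degree corrections, or treated networks with exactly prescribed degrees.

## Appendix A: Gaussian couplings

We use Lindeberg replacement [17], with a different temperature for each degree scale.

Put node $i$ in class $r$ if $8^r\le k_i<8^{r+1}$, and treat $p$ as one further class above all the nodes. Set $\beta_r=2^{-r}$. Replace the maximum by successive operations $\beta_r^{-1}\log\sum e^{\beta_r(\cdot)}$, beginning with the labels of class $0$. Each sum runs over the choices that extend to an element of $\Omega$. The total error is

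$$
O\Big(\sum_ik_i^{1/3}+K^{1/6}\log K\Big)=o(R),
$$

because $\sum_ik_i^{1/3}\le N^{1/3}R^{2/3}$.

Differentiate with respect to one coupling, and let $r$ be the lower of the classes of its endpoints $i,j$. The corresponding term factors out of all sums over classes below $r$. For $Y=\beta^{-1}\log\sum e^{\beta X}$, with Gibbs averages,

$$
Y'=\langle X'\rangle,\qquad Y''=\langle X''\rangle+\beta\operatorname{Var}X',
$$

$$
Y'''=\langle X'''\rangle+3\beta\operatorname{Cov}(X',X'')+\beta^2\big\langle(X'-\langle X'\rangle)^3\big\rangle.
$$

The first derivatives are bounded by $2$. Summing the geometric series over classes bounds the second derivative by $O(2^{-r})$ and the third by $O(4^{-r})=O(\min(k_i,k_j)^{-2/3})$.

Both $A_{ij}-f_{ij}$ and a centered Gaussian of the same variance have third absolute moment $O(f_{ij})$. Replacing all the couplings therefore changes the mean by $O(\sum_ik_i^{1/3})=o(R)$. By the Efron–Stein inequality, the original maximum has variance $O(K)=o(R^2)$.

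The Gaussian variances lie between $(1-\max f)f_{ij}$ and $f_{ij}$, and the off-diagonal couplings of $U$ have variances $f_{ij}$. Adding independent centered noise increases an expected maximum. The diagonal of $U$ contributes at most $O(\sqrt K)$ in expectation. Both assertions of Lemma 2 follow.

## Appendix B: Bounds for the smallest community

Let $r=\phi/\Phi$. This function is convex and satisfies $-1<r'<0$ [18]. It is log-concave, since $(\log r)''=-1-r'$, and $|r'|\le2/\pi$ on $[0,\infty)$. Define

$$
\Pi(y)=\mathbb P(\mathcal C|y)=\int\phi(z)\prod_{b\ge1}\Phi(z-y_b)\,dz,\qquad\mathcal H(y)=\mathbb E[Z_0|\mathcal C,y].
$$

**Convexity.** The number $\mathcal H(y)$ is the stationary mean of the diffusion

$$
dz=\Big(-z+\sum_{b\ge1}r(z-y_b)\Big)dt+\sqrt2\,dW.
$$

The drift is Lipschitz, jointly convex in $(z,y)$, and has slope at most $-1$ in $z$. With common noise and initial value, the average of the solutions for $y$ and $\tilde y$ is a supersolution for $(y+\tilde y)/2$. One-dimensional comparison shows that $z(t)$ is convex in $y$. Letting $t\to\infty$ shows that $\mathcal H$ is convex.

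By symmetry, its tangent plane at zero gives

$$
\mathcal H(y)\ge\mu+\beta S,\qquad S=\sum_by_b. \tag{B1}
$$

Here $\mu=\mu_q$, and $n\beta$ is one minus the variance of the maximum of $q$ standard Gaussians. For $q>7$, we may use the values of $\mu$ and $n\beta$ for seven Gaussians. Indeed, dropping factors $\Phi(z-y_b)$ lowers the mean, and we can average Eq. (B1) over all choices of six retained factors.

For $q=4,5,6,7$, the tabulated means [19] are $1.02938$, $1.16296$, $1.26721$, $1.35218$. The variances are $0.49172$, $0.44753$, $0.41593$, $0.39192$. Thus $\mu\ge m$, $n\beta\ge c$, $q\beta\le0.71$ and $q\beta^2\le c'$. Equations (11) and (B1) give

$$
h\ge m-0.71w. \tag{B2}
$$

**The gap.** We have $\partial_z\log\Pi(y+z\mathbf 1)=-\mathcal H(y+z\mathbf 1)$. Integrating Eq. (B1) gives, for $z\ge0$,

$$
\mathbb P(x_0-x_J>z)\le e^{-\mu z-n\beta z^2/2}\,\mathbb E\big[\Pi(y)e^{-\beta zS}\big].
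$$

Since $\operatorname{Var}S=q\Delta$, a Gaussian change of measure yields

$$
\mathbb E[\Pi(y)e^{-\theta S}]=e^{\theta^2q\Delta/2}\,\mathbb E\,\Pi(y-\theta q\delta)\le Pe^{\theta^2q\Delta/2+\theta qw}.
$$

The inequality holds because $\mathbb E\,\Pi(y-\theta q\delta)$ is log-concave in $\theta$, by Prékopa's theorem, and has logarithmic derivative $qw$ at zero. Integrating over $z$ gives

$$
g\le F(m-0.71w,\;c-c'\Delta).
$$

The function $\mathbb P(x_0-x_J>z)$ is also log-concave, with logarithmic derivative $-h$ at zero. Hence $g\le1/h$. Clearly $h\ge w$.

**The weight $w$.** Write $y=y'+y''$ as a sum of independent centered Gaussian vectors. Let $y''$ have independent coordinates of variance $q\delta_b$, and let $y'$ have covariance $(\Delta\operatorname{diag}\delta-\delta\delta^{\mathsf T})/\epsilon$.

Put $\alpha_b=(1+q\delta_b)^{-1/2}$. Integrating out $Z_b+y''_b$ for $b\ge1$ and using Jensen's inequality gives

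$$
a_b=\mathbb E\big[\alpha_br(\alpha_b(Z_0-y'_b))\,\big|\,\mathcal C\big]\ge\alpha_br\big(\alpha_b(h-\mathbb E[y'_b|\mathcal C])\big).
$$

By Eq. (9), $\mathbb E[y'_b|\mathcal C]=\delta_b(w-\Delta a_b)/\epsilon$. Choose $b$ to minimize $a_b$. Then $w\ge\Delta a_b$, so this conditional mean is nonnegative. Therefore

$$
w\ge\Delta\min_{(q+1)^{-1/2}\le\alpha\le1}\alpha r(\alpha h).
$$

At $h=m$, log-concavity places the minimum at an endpoint. The endpoint values exceed $0.213$ and $0.231$ for $q=5$, and $0.196$ and $0.199$ for $q=6$. The bound on $r'$ now gives

$$
w\ge\chi\Delta-\frac2\pi\max(h-m,0).
$$

If $v=w$, Eq. (B2) proves the first inequality of Lemma 4. Otherwise $h\ge m+\frac\pi2(v-w)$, so

$$
h+tw\ge m+\min(t,\pi/2)\,v\ge m+(t-0.71)v.
$$

The remaining assertions follow from the bounds on $g$ and from $v\ge w$.

## Appendix C: Bounds on the Lagrange multiplier

For the upper bound in Eq. (14), write $G_a=\sqrt{p_a}Z_a-p_a\sum_b\sqrt{p_b}Z_b$ with new independent standard Gaussians. Equation (9) gives

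$$
\mu_q\ge\mathbb EZ_I=\Lambda\sum_a\sqrt{p_a}+\sum_{a<b}B_{ab}(p_a-p_b)(\sqrt{p_a}-\sqrt{p_b})\ge\Lambda\sqrt q\,e^{-\mathcal L/2}.
$$

The last step uses the arithmetic–geometric mean inequality.

For the lower bound, note that the density of $G$ on the hyperplane $\sum_aG_a=0$ is a constant, independent of $p$, times $\prod_ap_a^{-1/2}\exp(-\sum_aG_a^2/2p_a)$. The quantity $B_{0b}$ is its integral over the $(q-2)$-dimensional cone $G_0=G_b=\max_aG_a$, up to a fixed factor. At $u_q$, it equals $\kappa_q/n$.

Put $\ell_a=1/\xi_a$, whose average is $\bar\ell=1+X$. Polar coordinates and Jensen's inequality give

$$
B_{0b}\ge\frac{\kappa_q}ne^{q\mathcal L/2}\,m_b^{-(q-2)/2},\qquad m_b=\sum_a\ell_a\,\mathbb E\omega_a^2,
$$

where $\omega$ is a uniform unit vector in the cone.

By symmetry, $\mathbb E\omega_0^2=\mathbb E\omega_b^2=\alpha_1$, and the other coordinates have a common second moment $\alpha_2$. For independent standard Gaussians tied for first place, the common value $z$ has density proportional to $\phi^2\Phi^{q-2}$. Subtracting the sample mean gives $(q-2)\alpha_1=\mathbb Ez^2-1/q$. Two integrations by parts yield

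$$
\mathbb Ez^2=\frac12+\frac{q(q-1)(q-2)(q-3)}{6\mu_q}\int\phi^4\Phi^{q-4}.
$$

The integral is $\frac12(2\pi)^{-3/2}$ for $q=4$ and half of this for $q=5$. Thus $\mathbb Ez^2<0.624$ and $\mathbb Ez^2<0.774$, respectively. Both are below $1-1/q$, so $\alpha_1\le\alpha_2$.

We can now write

$$
m_b=\bar\ell+(\alpha_2-\alpha_1)(2\bar\ell-\ell_0-\ell_b).
$$

The assumption $\pi_b\le2/q$ gives $\sum_b\pi_b(\ell_0-\ell_b)\le2(\ell_0-\bar\ell)$. Hence $\sum_b\pi_bm_b\le\bar\ell$. Applying Jensen's inequality to $\Lambda=(n+2\Delta)\sum_b\pi_bB_{0b}$ proves the lower bound in Eq. (14).
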